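\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textsc{Exact decision probabilities and optimal rules for L\'evy process-driven hypothesis testing with two correlated sensors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, two sensors with correlated L\'evy noise are used to decide among four hypotheses on drifts and jump sizes. For zero correlation and under two technical assumptions, Roberts and SenGupta placed a viscosity solution of the equation for the probability of a correct decision between a sub-solution and a super-solution. We prove existence and uniqueness for every correlation, without those assumptions. For nondegenerate noise, the solution is computed as a geometrically convergent series built from one-dimensional scale functions, even if the sensors jump together. For independent jumps, closed-form bounds are obtained, and they coincide at zero correlation. As an application, we construct a rule that minimizes the expected decision time up to $o(1)$ among all rules in which each sensor reports its own decision once. The limiting loss of the best rectangular rule is an explicit entropy.
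\end{abstract}

\textsc{JEL classification codes:} C12, C44, C62.

\section{Introduction}

A sequential test lets the data determine when sampling ends. For two simple hypotheses, the standard procedure is the \emph{sequential probability ratio test} (see \cite{Wald}), which stops when the log-likelihood ratio leaves an interval. Two questions arise for any such procedure: what its error probabilities are, and whether another procedure with the same error probabilities is faster. For one stream of observations, the first question is an exit problem, and scale functions are used to solve it for phase-type data in \cite{AAI}. The second question is answered up to $o(1)$ in \cite{Lorden} for finitely many hypotheses. Accuracy of this kind is called \emph{optimality of order 3}.

Several streams lead to further problems. In \cite{EW}, Bayesian tests for independent Brownian motions are analyzed. In the recent paper \cite{LS}, multiple testing procedures for independent streams are shown to be optimal up to $O(1)$. In these works one observer sees all the data. In \cite{TH}, two detectors decide separately and each pays for its own observation time. In \cite{CH}, each of two Brownian sensors runs its own probability ratio test, and the system waits for both reports. This rule is described by a rectangle, which is computed there for independent noise. For correlated Brownian motions with one barrier in each coordinate, formulas and asymptotics for passage probabilities are given in \cite{KZ} and \cite{DJR}.

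In the paper \cite{RS}, the rectangular rule is extended to L\'evy noise and to hypotheses on the L\'evy measure. The main result, \cite[Theorem 3.6]{RS}, concerns the integro-differential equation for the probability of a correct decision. It states that a viscosity solution exists between two functions built from hyperbolic sines. The correlation $\rho$ is required to be zero, two conditions labeled (A6) and (A7) are assumed, and the bounds contain an undetermined constant and do not meet. Tighter bounds for a single sensor are given in \cite{RS2}. The case $\rho\ne0$ and the exact determination of the rectangle are left open in \cite{RS}.

Our main result, Theorem \ref{main}, removes these restrictions. Existence and uniqueness hold for every $\rho\in[-1,1]$. For $|\rho|<1$ the equation is solved by a series, and the gap between sub-solutions and super-solutions is closed at a geometric rate. For independent jumps we also obtain a closed-form pair, which in the drift test is the best pair that does not depend on the signal strengths. The inequality behind this pair leads to Theorem \ref{opt}, which gives a rule of order-3 optimality in the decentralized setting of \cite{CH, RS}. It also shows that rectangles have this optimality precisely when the information rates of the two sensors are not tied. To our knowledge, neither result has appeared before.

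Section \ref{sec:model} describes the model and its generators. Section \ref{sec:solution} solves the boundary value problem. Section \ref{sec:opt} contains the application to optimal rules, and Section \ref{sec:conc} concludes.

\section{Correlated Test Generalization}
\label{sec:model}

Let $\nu$ be a L\'evy measure on $(0,\infty)$ with $\int_1^\infty y\,\nu(dy)<\infty$. Sensor $k\in\{1,2\}$ is in a state $i\in\{0,1\}$ and observes a L\'evy process $z_k$ with triplet
$$\big(\mu_k+im_k,\ \sigma_k^2,\ (1+ia_ky)\nu(dy)\big),\qquad \sigma_k>0,\quad a_k\ge0,$$
relative to the truncation $1\wedge y$. Its law is $P^{(k)}_i$, and the standard Brownian motion that drives it is $B^{k,i}$. The drift test of \cite{RS} corresponds to $a_k=0$, and the test on the L\'evy measure to $m_k=0$. We assume, as holds in both tests, that
$$\beta_k:=\sigma_k^{-1}\Big(m_k-a_k\int(1\wedge y)\,y\,\nu(dy)\Big)\ne0.$$

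The four hypotheses, or \emph{worlds}, are the pairs $s=(s_1,s_2)\in\{0,1\}^2$. Under $P_s$, the process $(z_1,z_2)$ is a two-dimensional L\'evy process, sensor $k$ is in state $s_k$, and $B^{1,s_1}$ and $B^{2,s_2}$ have correlation $\rho\in[-1,1]$. The jumps may be dependent. Some statements use the following condition.
\begin{enumerate}
\item[(IJ)] The jump parts of $z_1$ and $z_2$ are independent. Equivalently, they never jump together.
\end{enumerate}

Let $u^{(i,k)}_t$ be the log-likelihood ratio of $P^{(k)}_i$ against $P^{(k)}_{1-i}$ at time $t$, and put $X^k=u^{(1,k)}=-u^{(0,k)}$. Let $R=R_1\times R_2$, where $R_k=(l_k,r_k)$ contains $0$ and has length $\ell_k$. In the \emph{rectangular rule}, sensor $k$ stops at the exit time $\tau_k$ of $X^k$ from $R_k$. It reports $1$ after an upper exit and $0$ after a lower exit. The decision is complete at time $\tau_1\vee\tau_2$.

We write $\nabla_yf=f(\cdot+y)-f$. A superscript indicates the variable on which this difference acts.

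\begin{theorem}
Under $P_s$, the process $X=(X^1,X^2)$ is a L\'evy process with generator
\begin{equation}\label{gen}
\cL=\cL_1+\cL_2+\Gamma,\qquad
\Gamma=\rho\beta_1\beta_2\,\partial_{x_1x_2}+\int\nabla^1_{y_1}\nabla^2_{y_2}\,\Pi(dy).
\end{equation}
Here $\Pi$ is the image of the L\'evy measure of $(z_1,z_2)$ under the map $y\mapsto(\log(1+a_ky_k))_{k=1,2}$, and $\cL_k$ acts on $x_k$ by
\begin{align*}
\cL_kf={}&\frac{\beta_k^2}{2}\big(f''+(2s_k-1)f'\big)\\
&+\int\Big((1+s_ka_ky)\nabla_{\log(1+a_ky)}f-a_kyf'\Big)\nu(dy).
\end{align*}
Under (IJ), the integral in $\Gamma$ vanishes.
\end{theorem}

\begin{proof}
Let $\mathcal N_k$ be the jump measure of $z_k$. By \cite[Theorems 33.1 and 33.2]{Sato}, we have $B^{k,1}_t=B^{k,0}_t-\beta_kt$ and
\begin{align*}
X^k_t={}&\beta_kB^{k,0}_t-\frac{\beta_k^2t}{2}+\int_0^t\!\!\int\log(1+a_ky)\big(\mathcal N_k(dv,dy)-dv\,\nu(dy)\big)\\
&-t\int\big(a_ky-\log(1+a_ky)\big)\nu(dy).
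\end{align*}
This gives the marginal generators, the Gaussian covariance and $\Pi$. In the joint generator, write the increment of $f$ as $\nabla^1_{y_1}f+\nabla^2_{y_2}f+\nabla^1_{y_1}\nabla^2_{y_2}f$. For $f\in C_b^2$, the last term is $O(1\wedge|y|^2)$. After $\Gamma$ is removed, there remain one operator in $x_1$ and one in $x_2$, and these must be the marginal generators.
\end{proof}

The generator printed in \cite[Theorem 3.1]{RS} differs from \eqref{gen}. In particular, its jump measure has a negative sign in the worlds $01$ and $10$, which is impossible for a Markov process. This is why we have derived it again; see also Remark \ref{rem}.

For $\theta\le1$, the cumulant of $X^k$ in state $0$ is
$$\psi_k(\theta)=\frac{\beta_k^2}{2}\theta(\theta-1)+\int\big((1+a_ky)^\theta-1-\theta a_ky\big)\nu(dy).$$
Since $X^k$ has no negative jumps, its exit problems are solved by the \emph{scale functions} $W^{(\lambda)}_{k,i}$, $\lambda\ge0$. They vanish on $(-\infty,0]$ and satisfy
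$$\int_0^\infty e^{-\theta x}W^{(\lambda)}_{k,i}(x)\,dx=\frac{1}{\psi_k(i-\theta)-\lambda}\quad\text{for large }\theta.$$
We omit the superscript when $\lambda=0$, and we use three standard facts (see \cite{KKR}). First, $W_{k,i}$ has a positive continuous derivative on $(0,\infty)$, with limit $2/\beta_k^2$ at $0$. Second, the probability that sensor $k$, started at $x\in[l_k,r_k]$, reports correctly is
\begin{equation}\label{h}
h_k(x)=\begin{cases}
W_{k,0}(r_k-x)/W_{k,0}(\ell_k), & s_k=0,\\
1-W_{k,1}(r_k-x)/W_{k,1}(\ell_k), & s_k=1.
\end{cases}
\end{equation}
Extended by its boundary values, $h_k$ is monotone and Lipschitz on $\R$. Third, the semigroup $Q^k_t$ of $X^k$ killed on leaving $R_k$ has $\lambda$-resolvent density
\begin{equation}\label{res}
\frac{W^{(\lambda)}_{k,s_k}(r_k-x)\,W^{(\lambda)}_{k,s_k}(y-l_k)}{W^{(\lambda)}_{k,s_k}(\ell_k)}-W^{(\lambda)}_{k,s_k}(y-x),\qquad x,y\in R_k.
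\end{equation}

\section{The Viscosity Solution and Its Bounds}
\label{sec:solution}

Fix a world $s$. Let $\xi(x)$ be the probability that both reports are correct when $X$ starts at $x\in\R^2$. Outside $R$ one sensor has already decided, so the boundary value problem is
\begin{equation}\label{bvp}
\cL\xi=0\ \text{ in }R,\qquad \xi(x)=h_1(x_1)h_2(x_2)\ \text{ outside }R.
\end{equation}
These data contain the conditions of \cite{RS}, which are imposed on two sides and one corner of $R$.

\begin{definition}
A bounded upper semicontinuous function $v$ on $\R^2$ is a \emph{sub-solution} if $\cL\phi(x)\ge0$ whenever $\phi\in C_b^2(\R^2)$ and $v-\phi$ has a global maximum at $x\in R$. A function $v$ is a \emph{super-solution} if $-v$ is a sub-solution, and a \emph{viscosity solution} if it is both.
\end{definition}

Equivalent forms of this definition are given in \cite{BI}. Below, ``weakly'' means in the sense of distributions on $R$.

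\begin{lemma}\label{comp}
Let $u$ be bounded and uniformly continuous on $\R^2$.
\begin{enumerate}
\item[(a)] If $u(X_{t\wedge\tau_1\wedge\tau_2})$ is a supermartingale for every starting point, then $\cL u\le0$ weakly.
\item[(b)] If $\cL u\le0$ weakly, then $u$ is a super-solution, and every sub-solution $v$ with $v\le u$ outside $R$ satisfies $v\le u$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_\epsilon$ be a mollification of $u$ with radius $\epsilon$. Then $u_\epsilon\to u$ uniformly.

(a) Let $x\in R$ have distance more than $2\epsilon$ from $\partial R$. Start $X$ at $0$, and let $\sigma$ be its exit time from the ball of radius $\epsilon$. For $|y|\le\epsilon$, optional stopping gives $Eu(x-y+X_{t\wedge\sigma})\le u(x-y)$. Averaging over $y$ and using Dynkin's formula as $t\downarrow0$, we get $\cL u_\epsilon(x)\le0$. Now let $\epsilon\to0$.

(b) Since $\cL$ commutes with translations, $\cL u_\epsilon\le0$ on any given compact subset of $R$ when $\epsilon$ is small. Suppose that $u-\phi$ has a global minimum at $x\in R$, and put $\omega(y)=|y-x|^2/(1+|y-x|^2)$. For $\eta>0$, the function $u_\epsilon-\phi+\eta\omega$ has a global minimum at a point $x_\epsilon\to x$. A generator is nonnegative at a global minimum, so $\cL\phi(x_\epsilon)\le\eta\cL\omega(x_\epsilon)$. Letting $\epsilon\to0$ and then $\eta\to0$ shows that $u$ is a super-solution.

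Take a nondecreasing function $f\in C_b^2(\R)$ that equals $e^{\lambda x_1}$ for $x_1\le r_1+1$. On $R$,
$$\cL f\ge(\beta_1^2\lambda^2/2-C\lambda-C)f>0$$
if $\lambda$ is large. Suppose that $m=\sup(v-u)>0$. The set $\{v-u\ge m/2\}$ is a compact subset of $R$. For small $\eta$ and $\epsilon$, the function $v-u_\epsilon+\eta f$ attains its global maximum in this set. At that point $\cL(u_\epsilon-\eta f)\ge0$, which contradicts $\cL u_\epsilon\le0<\cL f$.
\end{proof}

The term $\Gamma$ prevents a direct separation of variables. We control it in a norm adapted to sums of products. Let $\mathcal T\subset L^2(R)$ be the Banach space of trace-class kernels, with norm
$$\|F\|_*=\inf\Big\{\sum_j\|f_j\|_2\|g_j\|_2:\ F=\sum_jf_j\otimes g_j\Big\}.$$
Define, with the value zero outside $R$,
$$G(f_1\otimes f_2)=\int_0^\infty Q^1_tf_1\otimes Q^2_tf_2\,dt.$$
By \eqref{res}, the operator $G$ is determined by the scale functions. The output of $\Gamma$ is always restricted to $R$. Put $\kappa=|\rho|$ under (IJ), and otherwise put
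$$\kappa=1-(1-|\rho|)\sqrt{d_1d_2},\qquad d_k=\frac{\beta_k^2}{\beta_k^2+\int(y_k^2\wedge\ell_k^2)\,\Pi(dy)}.$$
In both cases, $\kappa<1$ whenever $|\rho|<1$.

\begin{lemma}\label{trace}
The operator $G$ extends to $\mathcal T$. For $F\in\mathcal T$, the function $GF$ is continuous on $\R^2$, satisfies $(\cL_1+\cL_2)GF=-F$ weakly, and obeys
$$\|GF\|_\infty\le\frac{\sqrt{\ell_1\ell_2}}{4|\beta_1\beta_2|}\|F\|_*,\qquad \|\Gamma GF\|_*\le\kappa\|F\|_*.$$
\end{lemma}

\begin{proof}
Extend functions in $H_0^1(R_k)$ by zero. The symbol of $\cL_k$ grows at most quadratically, so the form $\mathcal E_k(u,v)=-\langle\cL_ku,v\rangle$ is bounded on $H_0^1(R_k)$. By Plancherel's theorem,
$$2\mathcal E_k(u,u)=\beta_k^2\|u'\|_2^2+\int\|\nabla_{y_k}u\|_{L^2(\R)}^2\,\Pi(dy).$$
Thus the form is coercive and generates an exponentially decaying analytic semigroup on $L^2(R_k)$. For $f\in C_c(R_k)$, its resolvent $u\in H_0^1(R_k)$ is continuous and solves $(\lambda-\cL_k)u=f$ in distributions on $R_k$. Mollification and Dynkin's formula give $u(x)=E_x\int_0^{\tau_k}e^{-\lambda t}f(X^k_t)\,dt$. Hence the semigroup is $Q^k_t$.

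Let $\|f_k\|_2=1$ and $u_k(t)=Q^k_tf_k$. Integrating the identity $\frac{d}{dt}\|u_k\|_2^2=-2\mathcal E_k(u_k,u_k)$, we obtain $D_k+D_k'=1$, where
$$D_k=\beta_k^2\int_0^\infty\|\partial u_k(t)\|_2^2\,dt,\qquad
D_k'=\int_0^\infty\!\!\int\|\nabla_{y_k}u_k(t)\|_{L^2(\R)}^2\,\Pi(dy)\,dt.$$
Every $u\in H_0^1(R_k)$ satisfies
$$\|u\|_\infty\le\tfrac12\sqrt{\ell_k}\,\|u'\|_2,\qquad \|\nabla_yu\|_{L^2(\R)}\le(|y|\wedge\ell_k)\|u'\|_2.$$
The first inequality and Cauchy--Schwarz give the continuity of $G(f_1\otimes f_2)$ and its uniform bound. The second gives $D_k\ge d_k$.

Applying $\Gamma$ under the time integral expresses $\Gamma G(f_1\otimes f_2)$ as an integral of products. By Cauchy--Schwarz,
$$\|\Gamma G(f_1\otimes f_2)\|_*\le|\rho|\sqrt{D_1D_2}+\sqrt{D_1'D_2'}\le1-(1-|\rho|)\sqrt{D_1D_2}.$$
Under (IJ) the term $\sqrt{D_1'D_2'}$ is absent. In either case the norm is at most $\kappa$.

For test functions $\phi_k$ on $R_k$, integrate the time derivative of $\langle u_1(t),\phi_1\rangle\langle u_2(t),\phi_2\rangle$ over $(0,\infty)$. This proves the weak equation against $\phi_1\otimes\phi_2$, and such products span a dense set of test functions. Finally, all the statements extend from products to $\mathcal T$, which is the projective tensor product of $L^2(R_1)$ and $L^2(R_2)$.
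\end{proof}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For standard jointly normal $Z_1,Z_2$ with correlation $\gamma$, define
$$J_\gamma(p_1,p_2)=P\big(\Phi(Z_1)\le p_1,\ \Phi(Z_2)\le p_2\big).$$
In particular, $J_0(p_1,p_2)=p_1p_2$. The next lemma is a martingale form of Borell's inequality \cite{Borell}. The Hessian computation comes from \cite{MN}, and a proof of Borell's inequality by stochastic calculus is given in \cite{Eldan}.

\begin{lemma}\label{borell}
Assume (IJ). Let $M^k$ be a $[0,1]$-valued martingale in the filtration of sensor $k$. Then $J_{|\rho|}(M^1,M^2)$ is a supermartingale and $J_{-|\rho|}(M^1,M^2)$ is a submartingale. In particular, events $\Omega_k$ determined by sensor $k$ satisfy
\begin{equation}\label{both}
P_s(\Omega_1\cap\Omega_2)\le J_{|\rho|}\big(P_s(\Omega_1),P_s(\Omega_2)\big).
\end{equation}
\end{lemma}

\begin{proof}
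By martingale representation, $M^k-M^k_0$ is the sum of an integral $\int H_k\,dB^{k,s_k}$ and an integral against the compensated jump measure of $z_k$. Hence $M^1$ and $M^2$ are martingales in the joint filtration and have no common jumps. The case $|\rho|=1$ follows because $J_1$ is concave and $J_{-1}$ is convex.

Let $|\rho|<1$ and $\gamma=\pm|\rho|$. Replacing $M^k$ by $\epsilon+(1-2\epsilon)M^k$ and later letting $\epsilon\to0$, we may keep the martingales away from $0$ and $1$. Let $n_k=\varphi(\Phi^{-1}(p_k))$, and let $n$ be the density of $(Z_1,Z_2)$ at $(\Phi^{-1}(p_1),\Phi^{-1}(p_2))$. Differentiation gives
\begin{equation}\label{hess}
\partial_{kk}J_\gamma=-\frac{\gamma n}{n_k^2},\qquad \partial_{12}J_\gamma=\frac{n}{n_1n_2}.
\end{equation}
The continuous drift in It\^o's formula is therefore
$$\frac n2\Big(2\rho\frac{H_1H_2}{n_1n_2}-\gamma\frac{H_1^2}{n_1^2}-\gamma\frac{H_2^2}{n_2^2}\Big).$$
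It is nonpositive for $\gamma=|\rho|$ and nonnegative for $\gamma=-|\rho|$. A jump moves only one argument, so by \eqref{hess} the jump corrections have the same sign as the drift. Taking for $M^k$ the conditional probabilities of $\Omega_k$ and letting $t\to\infty$ gives \eqref{both}.
\end{proof}

The correlation relevant to world $s$ is
$$\varrho=(-1)^{s_1+s_2}\sgn(\beta_1\beta_2)\,\rho.$$
We can now state the main theorem.

\begin{theorem}\label{main}
For every world and every rectangle, the following hold.
\begin{enumerate}
\item[(i)] For every $\rho\in[-1,1]$, the probability $\xi$ is the unique viscosity solution of \eqref{bvp}.
\item[(ii)] If $|\rho|<1$, then, uniformly on $\R^2$,
$$\xi=\sum_{n=0}^\infty(G\Gamma)^n(h_1h_2).$$
If $\xi_N$ is the sum over $n\le N$, then the function $V_N$ in \eqref{VN} makes $\xi_N-V_N$ a sub-solution and $\xi_N+V_N$ a super-solution. Both have the exterior data \eqref{bvp}, and
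$$|\xi-\xi_N|\le V_N\le\frac{\sqrt{\ell_1\ell_2}\,\|\Gamma(h_1h_2)\|_*}{4|\beta_1\beta_2|}\,\frac{\kappa^N}{1-\kappa}.$$
\end{enumerate}
Suppose in addition that (IJ) holds.
\begin{enumerate}
\item[(iii)] For every $\rho\in[-1,1]$, the functions
$$L=J_{\varrho\wedge0}(h_1,h_2),\qquad U=J_{\varrho\vee0}(h_1,h_2)$$
are a sub-solution and a super-solution with the exterior data \eqref{bvp}, and $L\le\xi\le U$. For $\rho=0$ the three functions coincide.
\item[(iv)] For every $\rho\in[-1,1]$ and $x\in R$, we have $\xi=h_1h_2+\sum_{n\ge1}\rho^nc_n$, where
$$c_n(x)=(\beta_1\beta_2)^n\int_{(0,\infty)^n}\prod_{k=1}^2\big(Q^k_{t_1}\partial\,Q^k_{t_2}\partial\cdots Q^k_{t_n}\partial h_k\big)(x_k)\,dt$$
and $\sum_{n\ge1}|c_n|\le\sqrt{h_1(1-h_1)h_2(1-h_2)}$. Moreover, $\xi(x)$ is strictly increasing in $\varrho$.
\item[(v)] Let $a_1=a_2=0$, and fix $|\rho|<1$ and the signs of $\beta_1,\beta_2$. Then $h_k$, $L$ and $U$ do not depend on $|\beta_1|,|\beta_2|$. Among functions with the exterior data \eqref{bvp}, $U$ is the least that is a super-solution for all $|\beta_1|,|\beta_2|>0$, and $L$ is the greatest that is a sub-solution for all of them.
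\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Omega_k(x_k)$ be the event that sensor $k$, started at $x_k$, reports correctly. These events are nested in $x_k$. Hence
$$|\xi(x)-\xi(x')|\le\sum_k|h_k(x_k)-h_k(x_k')|,$$
and $\xi$ is Lipschitz. By the strong Markov property, $\xi(X_{t\wedge\tau_1\wedge\tau_2})$ is a martingale. Lemma \ref{comp}, applied to $\xi$ and $-\xi$, gives existence and uniqueness.

(ii) Since $h_k$ is bounded and Lipschitz, $\|\nabla_yh_k\|_{L^2(R_k)}\le C(1\wedge|y|)$. Thus $F_0=\Gamma(h_1h_2)$ belongs to $\mathcal T$. Put $F_{n+1}=\Gamma GF_n$, so that $\|F_n\|_*\le\kappa^n\|F_0\|_*$ and $\xi_N=h_1h_2+\sum_{n<N}GF_n$.

The one-dimensional version of Lemma \ref{comp}(a) gives $\cL_kh_k=0$ in $R_k$. Consequently, in the weak sense,
$$\cL(h_1h_2)=F_0,\qquad \cL GF_n=F_{n+1}-F_n,\qquad \cL\xi_N=F_N.$$
For $F\in\mathcal T$ with singular value decomposition $F=\sum_j\lambda_jf_j\otimes g_j$, set
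$$F^\sharp=\Big(\sum_j\lambda_jf_j^2\Big)^{1/2}\otimes\Big(\sum_j\lambda_jg_j^2\Big)^{1/2}.$$
Then $|F|\le F^\sharp$ and $\|F^\sharp\|_*=\sum_j\lambda_j=\|F\|_*$. Define
\begin{equation}\label{VN}
V_N=\sum_{n\ge0}G\tilde F_n,\qquad \tilde F_0=F_N^\sharp,\qquad \tilde F_{n+1}=(\Gamma G\tilde F_n)^\sharp.
\end{equation}
By Lemma \ref{trace}, $V_N$ is continuous, vanishes outside $R$, and has the stated upper bound. Also,
$$\cL V_N=\sum_{n\ge0}(\Gamma G\tilde F_n-\tilde F_n)\le\sum_{n\ge0}(\tilde F_{n+1}-\tilde F_n)=-F_N^\sharp\le-|F_N|.$$
Hence $\cL(\xi_N+V_N)\le0\le\cL(\xi_N-V_N)$ weakly, and Lemma \ref{comp}(b) proves (ii).

(iii) The nesting of the events $\Omega_k$ shows that $(-1)^{s_1+s_2}\partial_{x_1x_2}\xi\ge0$ weakly. If $\cL'$ is the generator with $\varrho'$ in place of $\varrho$, then
$$\cL'\xi=(\varrho'-\varrho)\,|\beta_1\beta_2|\,(-1)^{s_1+s_2}\partial_{x_1x_2}\xi.$$
Thus the solution for $\varrho$ is a sub-solution for every larger parameter and a super-solution for every smaller one. In particular, $\xi$ is nondecreasing in $\varrho$. At $\varrho=0$ we have $\xi=h_1h_2$ by independence, which proves the assertion for $J_0(h_1,h_2)$.

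For $J_\varrho(h_1,h_2)$, apply Lemma \ref{borell} to $M^k_t=h_k(X^k_{t\wedge\tau_k})$, and then Lemma \ref{comp}. The exterior data are correct because $J_\gamma(p_1,p_2)=p_1p_2$ when one argument is $0$ or $1$.

(iv) For $|\rho|<1$, the formula is (ii) with $\Gamma=\rho\beta_1\beta_2\partial_{x_1x_2}$. Let $f_k$ be the conditional probability of $\Omega_k(x_k)$ given $B^{k,s_k}$. Regard it as a function on Wiener space, with chaos components $f_{k,n}$. By (IJ) and Mehler's formula,
$$\xi(x)=\sum_{n\ge0}\rho^n\langle f_{1,n},f_{2,n}\rangle,\qquad |\rho|\le1.$$
Comparing power series gives $c_n=\langle f_{1,n},f_{2,n}\rangle$. The bound follows from Cauchy--Schwarz and $\operatorname{Var}f_k\le h_k(1-h_k)$. Since $h_k'$ has a strict sign on $R_k$, we have $c_1(x)\ne0$. A nondecreasing, nonconstant analytic function is strictly increasing.

(v) Here $W_{k,0}(x)=2(1-e^{-x})/\beta_k^2$ and $W_{k,1}(x)=e^xW_{k,0}(x)$, so $h_k$ does not depend on $\beta_k$. Let $v$ have the exterior data and be a super-solution for all $|\beta_1|,|\beta_2|$. Let $J$ be $J_0$ or $J_\varrho$, and suppose that $v<J(h_1,h_2)$ somewhere. Put
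$$\phi=J(h_1,h_2)+\eta(h_1^2+h_2^2).$$
For small $\eta>0$, the minimum of $v-\phi$ over $\bar R$ is attained at some $x\in R$. The operator is now local, so $\phi$ can be modified away from $x$ into an admissible test function. With $y_k=|\beta_kh_k'(x_k)|$, we get
$$0\ge\cL\phi(x)=\tfrac12\big(y_1^2\,\partial_{11}J+2\varrho y_1y_2\,\partial_{12}J+y_2^2\,\partial_{22}J\big)+\eta(y_1^2+y_2^2).$$
The point $x$ does not depend on $|\beta_k|$, so this holds for all $y_1,y_2>0$. For $J=J_\varrho$ it fails at $y_k=n_k$, by \eqref{hess}. For $J=J_0$ it fails when $y_2/y_1$ is small. Hence $v\ge\max(J_0,J_\varrho)(h_1,h_2)=U$. Replacing $\eta$ by $-\eta$ and the minimum by a maximum proves the statement about $L$.
\end{proof}

\begin{remark}\label{rem}
Parts (i) and (ii) use only that $X$ is a L\'evy process without negative jumps and that $\beta_1\beta_2\ne0$. With the corresponding marginal scale functions, they therefore apply also to the operators printed in \cite{RS} for the worlds $00$ and $11$, whose jump measure is a product measure. The series in (ii) is analogous to an iteration for generalized Lyapunov matrix equations (see \cite{Damm}), and the kernels in (iv) are of the type introduced in \cite{VK}.
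\end{remark}

Write $\alpha_s$ for the error probability in world $s$, and $e_{k,i}$ for the error probability of sensor $k$ in state $i$. For independent Brownian sensors, it is shown in \cite{CH} that three of the $\alpha_s$ can be prescribed with one parameter left free, and that the fourth follows from a product identity. The next result shows how this extends.

\begin{corollary}
Assume (IJ) and $|\rho|<1$. For every rectangle,
$$(1-\alpha_{00})(1-\alpha_{11})-(1-\alpha_{01})(1-\alpha_{10})$$
has the sign of $\rho\beta_1\beta_2$. Further, let $\alpha^*_{00},\alpha^*_{01},\alpha^*_{10}\in(0,\frac12)$ and $0<t<\alpha^*_{00}\wedge\alpha^*_{01}$. Suppose that $t+\alpha^*_{10}-J_{|\rho|}(t,\alpha^*_{10})>\alpha^*_{00}$, which is automatic if $\alpha^*_{10}\ge\alpha^*_{00}$. Then some rectangle has exactly these three error probabilities and $e_{1,0}=t$.
\end{corollary}

\begin{proof}
The difference vanishes at $\rho=0$, so its sign follows from Theorem \ref{main}(iv).

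Since $W_{k,1}(x)=e^xW_{k,0}(x)$, formula \eqref{h} gives
$$l_k=\log\frac{e_{k,1}}{1-e_{k,0}},\qquad \frac{W_{k,0}(r_k)}{W_{k,0}(r_k-l_k)}=1-e_{k,0}.$$
The last ratio is the probability of a lower exit, and it increases strictly from $0$ to $1$ with $r_k$. Thus any marginal errors in $(0,\frac12)$ determine a rectangle, and they do so continuously. Moving one threshold changes one error event monotonically, so each $\alpha_s$ is continuous too.

Choose $b\in(0,\alpha^*_{10})$ with $t+b-J_{|\rho|}(t,b)>\alpha^*_{00}$. Fix $e_{1,0}=t$ and a small $\eta>0$, and consider the box
$$(e_{2,0},e_{2,1},e_{1,1})\in[\eta,b]\times[\eta,\alpha^*_{01}]\times[\eta,\alpha^*_{10}].$$
We have $e_{1,s_1}\vee e_{2,s_2}\le\alpha_s\le e_{1,s_1}+e_{2,s_2}$. Together with \eqref{both}, this shows that $\alpha_s-\alpha^*_s$, for $s=00,01,10$ respectively, is negative on the lower face and nonnegative on the upper face of the corresponding coordinate. The Poincar\'e--Miranda theorem gives a common zero.
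\end{proof}

\section{Application to Optimal Decision Rules}
\label{sec:opt}

In this section we assume (IJ), $|\rho|<1$, and $\int_1^\infty y\log^2y\,\nu(dy)<\infty$.

A \emph{one-shot rule} consists of, for each $k$, an almost surely finite stopping time $\tau_k$ of the filtration of sensor $k$ and a report $\delta_k\in\{0,1\}$ determined by that sensor at time $\tau_k$. Fix constants $b_s\in(0,1]$ and a probability vector $(\pi_s)$, which may be concentrated on one world. Let $\mathcal D(\alpha)$ be the class of one-shot rules with $P_s((\delta_1,\delta_2)\ne s)\le b_s\alpha$ for all $s$. We minimize
$$\cR=\sum_s\pi_sE_s(\tau_1\vee\tau_2)$$
over this class, as $A=\log(1/\alpha)\to\infty$.

In state $i$, the process $u^{(i,k)}$ has mean $I_{k,i}=|\psi_k'(i)|$ and variance $v_{k,i}^2=\psi_k''(i)$ per unit time. Its Brownian part is $\beta_{k,i}B^{k,i}$, where $\beta_{k,i}=(2i-1)\beta_k$. We call the world $s$ \emph{tied} if $I_{1,s_1}=I_{2,s_2}$. Let $T_{k,i}$ be the first time that $u^{(i,k)}\ge A$. All expansions are relative to the common benchmark
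$$\cR_0(\alpha)=\sum_s\pi_sE_s(T_{1,s_1}\vee T_{2,s_2}).$$

Further sampling at one sensor costs nothing while the other is still running. A sensor should therefore raise its threshold when the other has probably not finished. Let $k'$ denote the other sensor. For a world with $s_k=i$ and $s_{k'}=j$, put
$$g^{k,s}_t=\Phi\left(\frac{I_{k',j}\,t+\rho\beta_{k',j}B^{k,i}_t-A}{\sqrt{(v_{k',j}^2-\rho^2\beta_{k'}^2)(1+t)}}\right),\qquad
w^{k,i}_t=\sum_{s:\,s_k=i}\pi_s\,g^{k,s}_t.$$
These processes are computed from the observations of sensor $k$ alone.

To describe their limits, let $(Z,Z')$ be centered Gaussian with variances $v_{k,i}^2$ and $1$ and covariance $\beta_{k,i}$. Define
$$g_{k,s}=\begin{cases}
1, & I_{k,i}<I_{k',j},\\
\Phi\Big((\rho\beta_{k',j}Z'-Z)\big/\sqrt{v_{k',j}^2-\rho^2\beta_{k'}^2}\Big), & I_{k,i}=I_{k',j},\\
0, & I_{k,i}>I_{k',j},
\end{cases}$$
and put $w_{k,i}=\sum_{s:\,s_k=i}\pi_sg_{k,s}$ and $\bar w_{k,i}=Ew_{k,i}$. Write $\Ent(w)=E[w\log w]-Ew\log Ew$, and let $\chi_{k,0}=1$ and $\chi_{k,1}=I_{k,0}/I_{k,1}$.

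An \emph{allocation} is a positive array $p=(p_{k,i})$ with $p_{1,s_1}+p_{2,s_2}<b_s$ for every $s$. Define
$$K(p)=\sum_{k,i}\frac{\bar w_{k,i}}{I_{k,i}}\log\frac{\chi_{k,i}}{p_{k,1-i}},\qquad K_*=\inf_pK(p),\qquad
\Delta=\sum_{k,i}\frac{\Ent(w_{k,i})}{I_{k,i}},$$
where the infimum is over allocations. Given an allocation and $\epsilon>0$, our rule is as follows. Sensor $k$ stops and reports $i$ as soon as
\begin{equation}\label{rule}
u^{(i,k)}_t\ge A+\log\frac{\chi_{k,i}}{p_{k,1-i}}-\log\frac{w^{k,i}_t+\epsilon}{\bar w_{k,i}+\epsilon}.
\end{equation}

Two lemmas are needed. When a pair $(k,i)$ is fixed, we work in state $i$, drop the indices, and write
$$Y=u^{(i,k)},\quad T(x)=\inf\{t\ge0:Y_t\ge x\},\quad T=T(A),\quad O_x=Y_{T(x)}-x.$$
Part (c) below is a continuous-time form of the one-sided stopping problem used in \cite{Lorden}.

\begin{lemma}\label{one}
\begin{enumerate}
\item[(a)] For $x\in\R$ and $y\ge0$, $\|T(x+y)-T(x)\|_{L^2}\le C(1+y)$.
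\item[(b)] The overshoots $(O_x)_{x\ge0}$ are uniformly integrable. As $x\to\infty$, they converge in law to a variable $O_\infty$ with $Ee^{-O_\infty}=\chi$.
\item[(c)] Let $V(y)=\inf_\sigma E[y+Y_\sigma+e^{-y-Y_\sigma}]$, the infimum being over integrable stopping times. Then $V\ge1$ and
$$\liminf_{y\to-\infty}V(y)\ge1+EO_\infty+\log\chi.$$
\end{enumerate}
\end{lemma}

\begin{proof}
We have $P(T(y)>t)\le P(Y_t<y)\le e^{y/2+t\psi_k(1/2)}$, and $\psi_k(1/2)<0$. With the strong Markov property, this gives (a). The bound $V\ge1$ follows from $x+e^{-x}\ge1$. If $i=0$, then $Y$ has no positive jumps, so $O_x=0$ and nothing remains to be proved. Let $i=1$.

Convergence in law of the overshoot is the renewal theorem of \cite{BHS}, applied to the ladder height process. The potential measure of $Y$ is uniformly bounded on unit intervals. If $\Pi_Y$ is the L\'evy measure of $Y$, the compensation formula therefore gives
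$$P(O_x>u)\le C\sum_{n\ge0}\Pi_Y\big((u+n,\infty)\big).$$
The right side is integrable over $u\ge1$ because $Y$ has finite variance. This proves uniform integrability. By a change of measure and the ruin formula (see \cite{KKR}),
$$Ee^{-O_x}=e^xP^{(k)}_0(T(x)<\infty)=e^x\big(1-I_{k,0}W_{k,0}(x)\big).$$
The last bracket has Laplace transform $1/\theta-I_{k,0}/\psi_k(-\theta)$. Multiplying by $1+\theta$ and letting $\theta\downarrow-1$ identifies the limit as $I_{k,0}/I_{k,1}$.

For (c), let $\Theta(y)$ be the expected total time spent below a level $b$ by $y+Y$. The number $\theta_0=\Theta(b)\in(0,\infty)$ does not depend on $b$. Since $Y$ has no negative jumps and $e^{-Y}$ is a martingale tending to zero, $Y$ hits $-x$ with probability $e^{-x}$ for $x\ge0$. Hence $\Theta(y)=\theta_0e^{b-y}$ for $y\ge b$, while $\theta_0\ge e^{y-b}\Theta(y)$ for $y<b$.

Choose $b$ so that $I\theta_0e^b=1$. The Markov property and Wald's identity give
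$$I\Theta(y)\le IE\sigma+IE\Theta(y+Y_\sigma)\le EY_\sigma+Ee^{-y-Y_\sigma},$$
with equality for $\sigma=T(b-y)$. Thus, as $y\to-\infty$,
$$V(y)\to b+EO_\infty+\chi e^{-b}\ge1+EO_\infty+\log\chi.\qedhere$$
\end{proof}

Put $\hat T=T(A-A^{1/4})$ and $\hat w_{k,i}=w^{k,i}_{\hat T}$.

\begin{lemma}\label{lin}
As $A\to\infty$, $\hat w_{k,i}$ converges in law to $w_{k,i}$, and $w^{k,i}_t-\hat w_{k,i}\to0$ in probability, uniformly over $t\in[\hat T,T(A+A^{1/4})]$. Further, let $\sigma_{k,i}$ be random times determined by sensor $k$, with $\sigma_{k,i}-T_{k,i}$ bounded in $L^2(P^{(k)}_i)$. Then
$$\sum_s\pi_sE_s(\sigma_{1,s_1}\vee\sigma_{2,s_2})=\cR_0(\alpha)+\sum_{k,i}E^{(k)}_i\big[\hat w_{k,i}(\sigma_{k,i}-T_{k,i})\big]+o(1).$$
\end{lemma}

\begin{proof}
Let $t_0=A/I$. We have $T/t_0\to1$ and $IT-A=O_A-(Y_T-IT)$. The stated interval contains $T$ and has length $O_P(A^{1/4})$ by Lemma \ref{one}(a). Kolmogorov's maximal inequality therefore gives, uniformly on this interval,
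\begin{equation}\label{ans}
It-A=-(Y_{t_0}-A)+o_P(\sqrt A),\qquad B^{k,i}_t=B^{k,i}_{t_0}+o_P(\sqrt A).
\end{equation}
Since $(Y_{t_0}-A,B^{k,i}_{t_0})/\sqrt{t_0}$ converges in law to $(Z,Z')$, the first two assertions follow.

Fix a world with $s_k=i$ and $s_{k'}=j$, and write $Y'=u^{(j,k')}$ and $T'=T_{k',j}$. We claim that, in probability,
\begin{equation}\label{last}
|T-T'|\to\infty,\qquad P_s(T>T'\mid z_k)-g^{k,s}_{\hat T}\to0,
\end{equation}
where we condition on the entire path of $z_k$. If $s$ is not tied, this follows from the law of large numbers.

If $s$ is tied, then \eqref{ans} gives $I(T-T')=Y'_{t_0}-Y_{t_0}+o_P(\sqrt A)$. After division by $\sqrt A$, this has a normal limit, which is nondegenerate because $|\rho|<1$. Hence $|T-T'|\to\infty$, and the events $\{T>T'\}$ and $\{Y'_{t_0}>Y_{t_0}\}$ differ with vanishing probability. By (IJ), the centered L\'evy process $Y'_t-It-\rho\beta_{k',j}B^{k,i}_t$ is independent of $z_k$. Its variance per unit time is $v_{k',j}^2-\rho^2\beta_{k'}^2>0$. The central limit theorem gives
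$$P_s(Y'_{t_0}>Y_{t_0}\mid z_k)=\Phi\left(\frac{\rho\beta_{k',j}B^{k,i}_{t_0}-(Y_{t_0}-A)}{\sqrt{(v_{k',j}^2-\rho^2\beta_{k'}^2)\,t_0}}\right)+o(1).$$
Together with \eqref{ans}, this proves \eqref{last}.

Now omit the state indices. The variable
$$\sigma_1\vee\sigma_2-T_1\vee T_2-\sum_k(\sigma_k-T_k)\mathbf 1_{\{T_k>T_{k'}\}}$$
is bounded in $L^2$, and it vanishes when $|T_1-T_2|>\sum_k|\sigma_k-T_k|$. By \eqref{last} its mean tends to zero. In the $k$th term, condition on $z_k$ and use \eqref{last} and Cauchy--Schwarz to replace the indicator by $g^{k,s}_{\hat T}$. Summing with the weights $\pi_s$ finishes the proof.
\end{proof}

\begin{theorem}\label{opt}
As $\alpha\to0$,
\begin{align*}
\inf_{\mathcal D(\alpha)}\cR&=\cR_0(\alpha)+K_*-\Delta+o(1),\\
\inf_{\text{rectangular rules in }\mathcal D(\alpha)}\cR&=\cR_0(\alpha)+K_*+o(1).
\end{align*}
The rule \eqref{rule} belongs to $\mathcal D(\alpha)$ for small $\alpha$. It attains the first infimum up to $o(1)$ if $K(p)\to K_*$ and $\epsilon\to0$ sufficiently slowly. Finally, $\Delta>0$ if and only if $\pi_s>0$ for some tied world $s$.
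\end{theorem}

\begin{proof}
Fix $(k,i)$. Let $\hat f$ be determined by sensor $k$ at time $\hat T$ and be bounded uniformly in $A$. Since $A-Y_{\hat T}\to\infty$ in probability, the strong Markov property at $\hat T$, Lemma \ref{one}(b) and Wald's identity give
\begin{equation}\label{ren}
\begin{gathered}
E[\hat wO_{A+\hat f}]=\bar w\,EO_\infty+o(1),\qquad
Ee^{A-Y_{T(A+\hat f)}}=\chi Ee^{-\hat f}+o(1),\\
I\,E\big[\hat w(T(A+\hat f)-T)\big]=E[\hat w\hat f]+o(1).
\end{gathered}
\end{equation}

\emph{Upper bounds.} Write the right side of \eqref{rule} as $A+f_t$, and let $\sigma$ be the first time that \eqref{rule} holds for this $i$. In state $i$ the sensor stops no later than $\sigma$, and a change of measure gives $e_{k,1-i}\le Ee^{-Y_\sigma}$. For a constant $M$ we have $|f_t|\le M$. Thus $T(A-M)\le\sigma\le T(A+M)$, and $\sigma-T$ is bounded in $L^2$.

Put $\hat f=f_{\hat T}$ and $T_\pm=T(A+\hat f\pm\eta)$, where $\eta>0$. By Lemma \ref{lin}, $T_-\le\sigma\le T_+$ with probability tending to one. Since $e^{-Y}$ is a positive martingale,
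$$\frac{e_{k,1-i}}{\alpha}\le Ee^{A-Y_{T_-}}+e^MP(\sigma<T_-)=e^\eta p_{k,1-i}+o(1).$$
As $\eta$ is arbitrary and the inequalities defining an allocation are strict, the union bound shows that the rule belongs to $\mathcal D(\alpha)$ for small $\alpha$. Comparing $\sigma$ with $T_+$ and using \eqref{ren}, we also get
$$\limsup_{A\to\infty}I\,E[\hat w(\sigma-T)]\le\bar w\log\frac{\chi}{p_{k,1-i}}-E\Big[w\log\frac{w+\epsilon}{\bar w+\epsilon}\Big].$$
The last expectation tends to $\Ent(w)$ as $\epsilon\to0$. Lemma \ref{lin} and a diagonal choice of $p$ and $\epsilon$ give the upper bound $K_*-\Delta$. Omitting the last term of \eqref{rule} produces a rectangular rule, and the same argument gives the upper bound $K_*$.

\emph{Lower bound for all one-shot rules.} Take any rules in $\mathcal D(\alpha)$ along a sequence $\alpha\to0$. Each $e_{k,i}$ is at most $\alpha$, so we may pass to a subsequence on which $e_{k,i}/\alpha\to p_{k,i}\ge0$. By \eqref{both}, both sensors err with probability at most
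$$J_{|\rho|}(\alpha,\alpha)\le\Phi\Big(\sqrt{2/(1+|\rho|)}\;\Phi^{-1}(\alpha)\Big)=o(\alpha).$$
It follows that
\begin{equation}\label{budget}
p_{1,s_1}+p_{2,s_2}\le b_s\quad\text{for all }s.
\end{equation}

Fix $(k,i)$ and $M>0$. Let $\tau^*=\tau_k$ on $\{\delta_k=i\}$ and $\tau^*=\infty$ otherwise. Put
$$S=T(A-M),\qquad S'=T(A+M),\qquad \sigma=(\tau^*\vee S)\wedge S'.$$
The likelihood ratio identity reads $e_{k,1-i}=E[e^{-Y_{\tau^*}};\tau^*<\infty]$. It implies $P(\tau^*<T(A-x))\le e^{-x}$. By Lemma \ref{one}(a) and Cauchy--Schwarz,
\begin{align*}
E(S-\tau^*)^+&\le\sum_{n\ge0}\|T(A-M-n)-T(A-M-n-1)\|_{L^2}\,e^{-(M+n)/2}\\
&\le Ce^{-M/2},
\end{align*}
and $E[S';\delta_k\ne i]\le C(1+A+M)\sqrt\alpha\to0$. Moreover,
$$\tau_k\ge\sigma-(S-\tau^*)^+-S'\mathbf 1_{\{\delta_k\ne i\}}.$$
Since $|\sigma-T|\le S'-S$, Lemma \ref{lin} applies and yields
\begin{equation}\label{low1}
\cR\ge\cR_0(\alpha)+\sum_{k,i}E[\hat w(\sigma-T)]-Ce^{-M/2}+o(1).
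\end{equation}
We have $Y_\sigma\ge Y_{\tau^*}$ if $\tau^*\le S'$, and $Y_\sigma\ge A+M$ otherwise. Hence
\begin{equation}\label{low2}
Ee^{A-Y_\sigma}\le p_{k,1-i}+e^{-M}+o(1).
\end{equation}

A pair with $\bar w=0$ contributes $o(1)$ to \eqref{low1}. For any other pair, let $\lambda>0$. Conditioning at time $S$ and using the definition of $V$, we obtain
$$E\big[\hat w(Y_\sigma-A)+\lambda e^{A-Y_\sigma}\big]\ge E\Big[\hat w\log\frac{\lambda}{\hat w}+\hat w\,V\Big(Y_S-A-\log\frac{\lambda}{\hat w}\Big)\Big].$$
Because $\hat w\le1$, the argument of $V$ is at most $O_{A-M}-M-\log\lambda$, and the overshoots are tight. Also, Wald's identity gives
$$I\,E[\hat w(\sigma-T)]=E[\hat w(Y_\sigma-A)]-E[\hat wO_A].$$
By Lemma \ref{one}(c) and \eqref{ren}, the mean overshoots cancel and
\begin{multline}\label{low3}
\liminf_{A\to\infty}\Big(I\,E[\hat w(\sigma-T)]+\lambda Ee^{A-Y_\sigma}\Big)\\
\ge\bar w\Big(1+\log\frac{\lambda\chi}{\bar w}\Big)-\Ent(w)-\eta_M,
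\end{multline}
where $\eta_M\to0$ as $M\to\infty$ for fixed $\lambda$.

Take $\lambda=\bar w/(p_{k,1-i}+\epsilon)$. Combining \eqref{low1}, \eqref{low2} and \eqref{low3} and letting $M\to\infty$, we find
$$\liminf(\cR-\cR_0(\alpha))\ge K(p+\epsilon)-\Delta,$$
where $\epsilon$ is added to every entry of $p$. By \eqref{budget}, the array $(p+\epsilon)/(1+3\epsilon/\min_sb_s)$ is an allocation. Hence $K(p+\epsilon)\ge K_*-O(\epsilon)$, and the first expansion follows.

\emph{Lower bound for rectangles.} For a rectangular rule, $\sigma=T(A+f)$ on $\{\delta_k=i\}$, where $f\in[-M,M]$ is not random. The complementary event has probability at most $\alpha$, and $\sigma=S'$ on it. By \eqref{ren}, the expression on the left of \eqref{low3} is therefore
$$\bar wf+\lambda\chi e^{-f}+o(1)\ge\bar w\Big(1+\log\frac{\lambda\chi}{\bar w}\Big)+o(1).$$
Thus \eqref{low3} holds without the entropy term, and the same argument gives the lower bound $K_*$.

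\emph{Positivity of $\Delta$.} The entropy vanishes exactly for constant variables. If no tied world has positive weight, then every $w_{k,i}$ is constant. Otherwise, take a tied world with $\pi_s>0$ and let $i=s_k$. If $v_{k,i}^2>\beta_k^2$, then $(Z,Z')$ is nondegenerate, and $w_{k,i}$ decreases strictly in $Z$ for fixed $Z'$. If $v_{k,i}^2=\beta_k^2$, then $Z=\beta_{k,i}Z'$ and $I_{k,i}=\beta_k^2/2$. The tie then forces $|\beta_{k'}|\le|\beta_k|$, and $w_{k,i}$ again decreases strictly in $Z$. In both cases $\Ent(w_{k,i})>0$.
\end{proof}

As an example, consider the drift test with $|\beta_1|=|\beta_2|=\beta$ and $\pi_s=1/4$. Let $\zeta$ be standard normal and $c=\sqrt{(1-\rho)/(1+\rho)}$. Then
$$\Delta=\frac{2}{\beta^2}\Ent\big(\Phi(c\zeta)+\Phi(\zeta/c)\big).$$
At $\rho=0$ this equals $(2\log2-1)/\beta^2$. Even for independent Brownian sensors, every admissible rectangle loses at least this much time in the limit. Thus the order-3 optimality stated in \cite[Theorem 2.3]{RS} requires a restriction on the sensors. Within the class of one-shot rules, Theorem \ref{opt} gives the exact restriction, for both tests and every $|\rho|<1$.

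\section{Conclusion}
\label{sec:conc}

We have determined the probability of a correct decision for the rectangular rule with correlated L\'evy noise. It is the unique viscosity solution of the exterior value problem. For $|\rho|<1$ it is given by a series in one-dimensional quantities, with sub-solutions and super-solutions that converge to it geometrically. For independent jumps, we have also found an order-3 optimal one-shot rule and the limiting cost of using constant thresholds.

Some questions remain. The optimality in Theorem \ref{opt} is among one-shot rules, and no such claim is made against an observer who sees both streams. That theorem also uses the fact that simultaneous errors are negligible, which we have proved only for independent jumps. Finally, the proof of Lemma \ref{trace} pairs two energy identities by Cauchy--Schwarz, so an extension to three or more sensors would need a further argument.

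\end{document}
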